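# The Price of Resizing: Optimal Error for Inflatable-Shrinkable Sketches with Deletions

Claude

*Autonomous unpublished manuscript*

***Abstract*—A sketch with a fixed budget of $m$ words can estimate any coordinate of a frequency vector $x$ to within $O(\|x\|_p/m^{1/p})$, for $1\le p\le2$. When the budget rises and falls during the stream, each memory scale $2^j$ contributes an error $e_j$ of this form. We determine how these errors combine, for streams with insertions and deletions, errors of either sign, and constant failure probability.**

For fixed $1<p\le2$, the optimal error is the *dual norm* $\Theta(\|e\|_q)$, where $1/p+1/q=1$. For $p=1$ and $L$ consecutive scales with equal errors, resizing costs a factor $\Theta(\log L)$. The upper bounds are online and need only a small minimum size. The lower bounds hold for all algorithms, on streams of polynomial length over $n$ keys, with sizes up to $\sqrt n$ and polynomially large norms. In the same regime, every linear sketch has error $\Omega(\|e\|_2)$. Linear sketches are optimal at a fixed size, but for every $p<2$ they cease to be optimal once the size can change.

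***Index Terms*—Resizable Sketches, Turnstile Streams, Lower Bounds**

## I. Introduction

Frequency sketches summarize a stream in a small table and answer queries for the count of a key. The size of the table is traditionally chosen in advance. A sketch that shares a machine with other tasks, however, may be offered memory at one moment and asked to return it at another.

The Geometric Sketch (GS) [1] supports both events, one counter at a time. Its analysis exposes a cost. If a counter is added after every $u$ increments, each doubling of the memory adds $O(u)$ to the error bound. After $N$ increments the bound is $O(u\log N)$, whereas a sketch built at the final size would have error $O(u)$. This raises a basic question: *what is the best accuracy possible under a given history of expansions and contractions?*

We study this question for streams with deletions, where counter arrays such as GS are the standard tool. Group the updates by the smallest memory size that they later have to survive, rounded down to a power of two. Let $x_j$ be the net change made by the group with size $2^j$, and put $e_j=\|x_j\|_p/2^{j/p}$. This is the error of a fixed sketch that handles that group alone.

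Adding the bounds gives error $\sum_je_j$, and independent unbiased estimates give $(\sum_je_j^2)^{1/2}$. The latter may look final, since new memory cannot recover discarded information. But an earlier, smaller sketch can tell a later one which keys need more precision. A key whose count changes by $t_je_j$ in group $j$ can be noticed with probability about $t_j^p$. It stays unnoticed only while $\sum_jt_j^p=O(1)$. By Hölder's inequality, it can then hide a count of order $\|e\|_q$ and no more.

We prove that this prediction is correct for every fixed $1<p\le2$. At $p=1$ a logarithmic correction appears. Our algorithm for $p<2$, the *Cascade Sketch*, directs precision to the noticed keys without storing their names. Our lower bounds make no assumption about how a sketch uses its bits. Table I shows the outcome when all scales contribute equally. The precise assumptions are in Section IV-E.

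**Table I: Optimal error over $L$ consecutive scales with equal $e_j$, in units of $e_j$.** The analysis of GS, for $p=1$, gives $O(L)$.

| | $p=1$ | $1<p<2$ | $p=2$ |
|---|---|---|---|
| Linear sketches, with free random bits | $\Theta(\sqrt L)$ | $\Theta(\sqrt L)$ | $\Theta(\sqrt L)$ |
| All sketches | $\Theta(\log L)$ | $\Theta(L^{1-1/p})$ | $\Theta(\sqrt L)$ |

## II. Related Work

### A. Counter Based

Counting samples [9] and sample-and-hold [10] select a key at random and count it exactly from then on. On insertion-only streams, sampling at rate $1/u$ gives expected error $O(u)$ with $O(N/u)$ words in expectation. We borrow this principle, the serial filters of [10], and the priorities of [11]. These methods do not apply directly under deletions, where even naming a sampled key costs $\Omega(\log n)$ words [13].

### B. Sketch Based: Classic

Count-Min [2] and Count Sketch [3] are the standard sketches of fixed size. See [13] for their $\ell_p$ analysis and for lower bounds. Our tables use the random scaling of precision sampling [12], [13]. Letting early measurements guide later ones is central to adaptive sparse recovery [14]. There the same vector is measured repeatedly, whereas we see each update once. The variance of a median of a few Count Sketch rows is studied in [15].

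### C. Sketch Based: Flexible

Dynamic Count-Min (DCMS) [4] stacks tables of increasing width, and GS [1] grows trees of counters. Sublime [5] expands and contracts Count-Min and Count Sketch as a function of the stream size. It also proves a space lower bound for streams of unknown length. ReSketch [6] redistributes the counts of an insertion stream using a quantile summary in each bucket. Pagh [7] proposed a general study of resizable sketches, and the cost of growth for membership filters was determined in [8].

To our knowledge, no earlier work determines the optimal error under deletions for general sequences of sizes.

### D. Linearity and Lower Bounds

Under suitable assumptions, algorithms for streams with deletions can be replaced by linear sketches [16]. Separations are known for restricted streams [17] and for adaptive adversaries [18]. Ours needs neither and comes from resizing alone.

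Lemma 2 below follows the Fourier approach to such reductions, due to Hosseini, Lovett and Yaroslavtsev [19] and developed for polynomial-length integer streams by Jiang, Liu and Yu [20]. We prove the version we need and do not claim the reduction as new. Our hard inputs combine geometric sums of sparse vectors, as in [21], with an information bound in the spirit of [22].

## III. Preliminaries

### A. Resizable Sketches

Keys lie in $[n]$, and a word has $\Theta(\log n)$ bits. There are three operations.

- $\texttt{update}(k,v)$ adds an integer $v$, of either sign, to the frequency $f(k)$.
- $\texttt{resize}(m)$ limits the state kept between operations to $m\le n$ words.
- $\texttt{query}(k)$ returns an estimate of $f(k)$.

The operations are independent of the sketch's randomness, and the sum of all $|v|$ is $n^{O(1)}$.

Fix a query. The resize calls before it divide the stream into *stretches* of constant size. The *floor* of a stretch is the minimum of its size and all later sizes up to the query. *Epoch $j$* consists of the stretches with floor in $[2^j,2^{j+1})$. Floors never decrease, so the epochs are consecutive intervals. The last stretch of epoch $j$ has size below $2^{j+1}$.

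Let $x_j$ be the net change of $f$ during epoch $j$, and define
$$e_j=\|x_j\|_p\,2^{-j/p},\qquad e=(e_j)_j .$$

A sketch is *linear* if, during each stretch, its states form an abelian group and $\texttt{update}(k,v)$ adds $v$ times a group element associated with $k$. The group and these elements may depend on the random bits and the sizes, but not on the updates. Resizing and querying may be arbitrary. GS and DCMS are linear when driven by a given sequence of sizes.

### B. Count Sketch

A Count Sketch row has $W$ counters. It hashes keys to counters with collision probability at most $1/W$, and uses pairwise independent signs. For a vector $z$, its estimate of $z(k)$ is $z(k)$ plus a *noise* term contributed by the other keys. For $t>0$,
$$\Pr[|\text{noise}|>t]\le\frac1W\sum_{k'\ne k}\min\{1,z(k')^2/t^2\}.\tag{1}$$
This follows from a union bound for entries larger than $t$ in magnitude and Chebyshev's inequality for the rest. Splitting instead at $t=\|z\|_p/W^{1/p}$, and using the first moment for large entries and the second for small ones, gives
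$$\mathbb E|\text{noise}|\le2\|z\|_p/W^{1/p}\qquad(1\le p\le2).\tag{2}$$

### C. Norm Estimation

For fixed $1\le p<2$, the $\ell_p$ norm of a vector under polynomially bounded signed updates can be estimated to any fixed relative accuracy with $O(\log n)$ bits and success probability $2/3$ [23]. Taking a median, $O(\ell)$ words give an estimate in $[\|y\|_p,2\|y\|_p]$ with probability at least $1-2^{-\ell}/100$.

## IV. The Cascade Sketch

### A. Overview

The sketch has *levels* of geometrically increasing size, each responsible for a constant number of epochs. A *cascade* runs through these levels and places each key in a *layer*. A key starts in layer $0$, and its count is disregarded until a random test catches it. It then moves to the next layer, whose threshold is half as large. Few keys reach deep layers, so those layers can be both smaller and more accurate.

Fix $1\le p<2$ and $2<q<\infty$ with $1/p+1/q\ge1$. Set
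$$r=\frac q{q-1}\in[p,2),\qquad a=\lceil4q\rceil,\qquad \rho=2^{16},\qquad A=\frac{128}{2-r}.$$
We make no attempt to optimize constants.

### B. Internals

*1) Levels:* Let $M_\ell=m_0\rho^{\ell-1}$ for $\ell\ge1$, where the minimum size $m_0$ is a power of two chosen below. Level $\ell$ is alive exactly when the size is at least $M_\ell$. It is born empty, with fresh randomness, and processes every update while alive.

When level $\ell+1$ is born, level $\ell$ saves a frozen copy of itself. It discards the copy when level $\ell+1$ dies. The *record* of a level is its frozen copy if there is one, and its live state otherwise. The records below a level therefore never change during its lifetime.

At a query, the record of level $\ell$ summarizes the stretches with floor in $[M_\ell,M_{\ell+1})$. Let $y_\ell$ be their net change, so that $f=\sum_\ell y_\ell$. Put
$$c_\ell=a\rho^\ell,\qquad\varepsilon_\ell=\|y_\ell\|_p/c_\ell^{1/p}.$$
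Each level holds a norm estimator, a *plain table* consisting of one Count Sketch row of width $c_\ell$, and some cascade stages.

*2) Cascades:* A cascade has a target $\Theta>0$ and thresholds $\theta_\kappa=2^{61-\kappa}\Theta$ for $\kappa\ge0$. Its stages $i=1,2,\dots$ have capacities satisfying
$$C_1\ge a\rho,\qquad C_{i+1}\ge\rho C_i.\tag{3}$$
Stage $i$ has a table $(i,\kappa)$ for each layer $0\le\kappa<i$. The table has $2a-1$ independent Count Sketch rows of width $W_{i,\kappa}=\lceil AC_i2^{-\kappa}\rceil$. It gives each key a uniform value $u(k)\in\{1,\dots,2^i\}/2^i$ and a multiplier $g(k)=\lceil u(k)^{-1/r}\rceil$.

Every key is in layer $0$ at stage $1$. An update $(k,v)$ at stage $i$ is inserted, with value $v\,g(k)$, into the table of the key's current layer. The table's estimate $\hat y(k)$ is the median of its row estimates divided by $g(k)$. Table $(i,\kappa)$ *catches* a key assigned to it if, at the end of the stage,
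$$|\hat y(k)|\ge2\theta_\kappa u(k).$$
A caught key is in layer $\kappa+1$ at the next stage. Other keys stay in their layer. The cascade's answer for $k$ is the sum of $\hat y(k)$ over the tables that caught $k$.

The layer of a key is recomputed from the earlier stages whenever it is needed. No keys are stored.

*3) Choosing the target:* Let $\hat\varepsilon_\ell$ be the estimate of $\varepsilon_\ell$ given by the record of level $\ell$. Let $E_\ell$ be $\|(\hat\varepsilon_1,\dots,\hat\varepsilon_\ell)\|_q$ rounded up to an integer power of two. Zero stays zero, and $E_0=0$. Call level $\ell$ a *jump* if $E_\ell>E_{\ell-1}$.

For each integer power of two $\Theta\ge E_{\ell-1}$, level $\ell$ runs the next stage of the cascade with target $\Theta$, with capacity
$$c_\ell\sqrt{E_{\ell-1}/\Theta},\tag{4}$$
provided this is at least $a\rho$. If the record of a level is a jump, its stages are skipped by higher levels and by queries, and they do not count in the numbering of stages. Since $E_\ell$ is nondecreasing, each cascade satisfies (3).

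### C. Operations and Complexity

**Algorithm 1** Cascade Sketch Procedures

```
RESIZE(m)
    delete each level l with M_l > m
    create the missing levels with M_l <= m in increasing order,
        freezing a copy of each one's predecessor
    discard the top level's frozen copy, if any

UPDATE(k, v)
    for the live state of each level:
        update the norm estimator and the plain table
        for each cascade run at this level:
            compute k's layer from the lower non-jump records
            insert v*g(k) into that layer's table

QUERY(k)
    Theta <- E at the top level
    I <- the non-jump levels that run cascade Theta
    return (answer of cascade Theta on the records in I)
         + (plain-table estimates of all other records)
```

The capacities (4) sum to at most $4c_\ell$, and widths decrease geometrically with the layer. Levels $1,\dots,\ell$, including their copies, thus occupy $O(aAc_\ell)$ words. A suitable $m_0=\Theta(a^2A)$ makes this at most $M_\ell$, so the size limit is always respected. With $L$ levels, an update or query accesses $O(L^2)$ tables, each with $O(q)$ rows, besides the norm estimators.

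### D. Hash Functions

Within a table, the values $u(k)$ are $(a+1)$-wise independent. The rows use the hash functions of Section III-B, independently of $u$. Different tables are independent. A table needs $O(a)$ words of seeds, which the space bound above includes.

### E. Analysis

We state the results here and prove them in Sections V and VI. Hidden constants may depend on $p$ and on the constants in the word length and the polynomial bounds.

**Theorem 1.** *Let $1\le p<2$ and $2<q<\infty$ satisfy $1/p+1/q\ge1$. For any operations with all sizes at least $m_0=O(q^3/(q-2))$, the Cascade Sketch answers each fixed query with error*
$$O\!\left(\frac{q^2}{q-2}\right)\|e\|_q$$
*with probability at least $9/10$. It needs no advance knowledge of the sizes or norms.*

**Corollary 1.1.** *Let $p=1$, and suppose that all sizes lie between $m_0=O(\log^2L)$ and a known bound $2^L$, with $L\ge2$. Then error $O(\log L\cdot\max_je_j)$ is achievable with probability $9/10$. If moreover the size is always at least $\|f\|_1/u$, the error is $O(u\log L)$.*

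For the growth rate analyzed in [1], this replaces $\log N$ by $\log\log N$ and permits deletions. Unlike GS, the Cascade Sketch may underestimate.

**Theorem 2.** *For $1\le p\le2$ and sizes above an absolute constant, a linear sketch achieves error $O(\|e\|_2)$ with probability $9/10$. For $p<2$, this sketch uses fully random hash functions that are not charged to its memory.*

The lower bounds allow the sketch free random bits, a clock, unlimited computation, and advance knowledge of the sizes and norm bounds.

**Theorem 3.** *Fix $1\le p\le2$ and $c\ge8$, and let $n$ be a sufficiently large power of two. Fix any sequence of sizes at most $\sqrt n$, and let $J$ be the set of its epochs. For $j\in J$, fix $R_j\in[n^8,n^c]$ and write $e_j=R_j2^{-j/p}$.*

*Suppose that a sketch answers each final query with error at most $\Delta$ with probability $9/10$, whenever the stretches contain at most $n^8$ updates of magnitude at most $n^{c+10}$ and $\|x_j\|_p\le R_j$ for all $j$. Then:*

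- *(a) $\Delta=\Omega(\|e\|_q)$, where $1/p+1/q=1$.*
- *(b) $\Delta=\Omega(e_{(t)}\log^{1/p}t)$ for $2\le t\le|J|$, where $e_{(t)}$ is the $t$-th largest $e_j$.*
- *(c) If the sketch is linear, $\Delta=\Omega(\|e\|_2)$.*

**Corollary 3.1.** *In the setting of Theorem 3, with sizes at least $m_0$, the optimal error is $\Theta(\|e\|_{p/(p-1)})$ for each fixed $1<p\le2$. For $p=1$, the $L\ge2$ sizes $m_0,2m_0,\dots,2^{L-1}m_0$, and equal $e_j$, it is $\Theta(e_j\log L)$.*

## V. Proofs of the Upper Bounds

### A. A Single Cascade

**Lemma 1.** *Let the stages of a cascade receive fixed net vectors $y_1,y_2,\dots$, and put $\eta_i=\|y_i\|_p/C_i^{1/p}$. If $\|\eta\|_q\le2\Theta$, then the answer for a fixed key $k$ is within $O(\Theta)$ of $\sum_iy_i(k)$ with probability at least $0.98$. The hidden constant is absolute.*

*Proof.* Put $\omega_i=(\eta_i/\theta_0)^q$. Since $9\le a\le4.5q$,
$$\sum_i\omega_i\le2^{-60q}\le2^{-13a}.\tag{5}$$
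A stage with $y_i=0$ has no noise and catches nothing, so we omit such stages from all sums.

*Step 1: Failures and loud keys.* Consider table $(i,\kappa)$ and set $\nu=\eta_i4^{-\kappa}$. For any key $k$, let $\xi(k)$ be the median over the rows of the noise at $k$. This is defined whether or not $k$ is assigned to the table. The table *fails at $k$* if
$$\max\{|\xi(k)|,\nu\}>\theta_\kappa u(k)^{1/q}.$$
The key is *loud* for the table if $|y_i(k)|\,u(k)^{-1/r}\ge\nu$.

Suppose that $k$ is assigned to the table and the table does not fail at $k$. Since $1/q+1/r=1$,
$$|\hat y(k)-y_i(k)|\le\theta_\kappa u(k).\tag{6}$$
If $k$ is caught, then $|y_i(k)|\ge\theta_\kappa u(k)$, and so $k$ is loud. If it is not caught, then $|y_i(k)|<3\theta_\kappa u(k)$.

A key is loud with probability at most $\min\{1,|y_i(k)/\nu|^r\}\le|y_i(k)/\nu|^p$. The expected number of loud keys is therefore at most $16^\kappa C_i$. Call the table *crowded* if it has more than $2\cdot16^\kappa C_i$ loud keys. By Chebyshev's inequality this has probability at most $1/(16^\kappa C_i)$. Summing with (3), some table is crowded with probability less than $10^{-4}$.

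Say that a layer fails at $k$ if one of its tables does. With $h=\lceil\kappa/2\rceil$, call $k$ a *$\kappa$-stray* if all of layers $0,\dots,h-1$ fail at $k$. Let $F_{i,\kappa}\in[0,1]$ be the fraction of $\|y_i\|_p^p$ carried by $\kappa$-strays. Layer $\kappa$ is *healthy* if no table in an earlier layer is crowded and
$$32^{a\kappa}\sum_i\omega_iF_{i,\kappa}\le2^{-13a}.\tag{7}$$
Layer $0$ is healthy by (5).

Reveal the tables' randomness layer by layer, and in order of stage within each layer. Let $\mathcal F_\kappa$ denote the randomness of the layers before $\kappa$. It determines whether layer $\kappa$ is healthy. Also, the set of keys assigned to a table is determined before that table is revealed.

*Step 2: A healthy layer rarely fails.* We show that, if layer $\kappa$ is healthy, every key $k$ satisfies
$$\Pr[\text{layer }\kappa\text{ fails at }k\mid\mathcal F_\kappa]\le2^{-12a-\kappa}.\tag{8}$$

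Condition on everything revealed before table $(i,\kappa)$, and let $U$ be its set of keys. A key descends at most one layer per stage. Each key of $U$ was therefore caught in each layer $\kappa'<\kappa$ no later than stage $i-\kappa+\kappa'$. By Step 1, it is either a $\kappa$-stray or loud for some table $(i',\kappa')$ with $\kappa'<h$ and $i'\le i-\kappa+\kappa'$. The number of keys of the second kind is at most
$$\sum_{\kappa'<h}2\cdot16^{\kappa'}C_i\rho^{\kappa'-\kappa}\frac{\rho}{\rho-1}\le4C_i(16\rho)^{h-1}\rho^{-\kappa}\le64^{-\kappa}C_i .$$

Write $F=F_{i,\kappa}$ and $W=W_{i,\kappa}$, and take $t=B\nu$ with $B\ge1$. Then $\|y_i/t\|_p^p\le16^\kappa C_i/B$. Bounding a minimum by the geometric mean,
$$\begin{aligned}\sum_{k'\in U}\min\{1,|y_i(k')/t|^p\}&\le C_i\min\{64^{-\kappa},16^\kappa/B\}+16^\kappa C_iF/B\\&\le C_i2^{-\kappa}(1+32^\kappa F)B^{-1/2}.\end{aligned}\tag{9}$$

Define
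$$Q=\sum_{k'\in U\setminus\{k\}}\min\{1,(y_i(k')g(k')/t)^2\}.$$
Each $u(k')$ stochastically dominates a uniform variable on $(0,1)$, and $g\le2u^{-1/r}$. Moreover,
$$\int_0^1\min\{1,\beta^2u^{-2/r}\}\,du\le\frac{2\beta^r}{2-r}.$$
Each summand of $Q$ thus has mean at most $(A/16)\min\{1,|y_i(k')/t|^p\}$. By (9),
$$\mathbb EQ/W\le(1+32^\kappa F)B^{-1/2}/16 .$$

Given $u(k)$, the summands are $a$-wise independent and lie in $[0,1]$. Hence $\mathbb EQ^a\le(\mathbb EQ+a)^a$. Indeed, in the expansion of $Q^a$, each successive index either repeats one of fewer than $a$ earlier indices or is new and contributes its mean.

The event $|\xi(k)|>t$ requires at least $a$ rows to have noise larger than $t$ in magnitude. By (1),
$$\begin{aligned}\Pr[|\xi(k)|>t\mid u(k)]&\le\mathbb E(4Q/W)^a\le(8\,\mathbb EQ/W)^a+(8a/W)^a\\&\le(1+32^{a\kappa}F)B^{-2q}+(8a/W)^a.\end{aligned}$$

The failure threshold corresponds to $B=(u(k)/\omega')^{1/q}$, where $\omega'=\omega_i2^{-\kappa q}$. When this $B$ is below $1$, bound the failure probability by $1$. Since $\mathbb E\min\{1,(\omega'/u(k))^2\}\le2\omega'$, the table fails at $k$ with probability at most
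$$2\omega_i2^{-\kappa}(1+32^{a\kappa}F_{i,\kappa})+(8a/W_{i,\kappa})^a.$$
Sum over $i>\kappa$, using (5), (7) and $W_{i,\kappa}\ge128a\,2^{15i}$. The total is at most $5\cdot2^{-13a-\kappa}$, which proves (8).

*Step 3: All layers are likely to be healthy.* Let $\kappa\ge1$. Apply (8) to layers $0,\dots,h-1$ in turn. The probability that all layers before $\kappa$ are healthy and a given key is a $\kappa$-stray is at most $2^{-12ah}\le2^{-6a\kappa}$.

Multiply the left side of (7) by the indicator that all earlier layers are healthy. The product has mean at most $2^{-a\kappa}2^{-13a}$. By Markov's inequality, the probability that the earlier layers are healthy and (7) fails is at most $2^{-a\kappa}$. These probabilities sum to at most $1/511$.

Now add the probability of a crowded table, and sum (8) over $\kappa$ for the queried key. With probability at least $0.99$, no table fails at the queried key.

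*Step 4: The error.* Suppose that no table fails at $k$. Each layer catches $k$ at most once. By (6), the included estimates have total error at most $\sum_\kappa\theta_\kappa\le2\theta_0$.

It remains to bound the count omitted in each layer $\kappa$. The stage $i_0$ at which $k$ enters the layer, if it does, is determined by $\mathcal F_\kappa$. Put $\alpha_i=|y_i(k)|/(3\theta_\kappa)$ and $S_i=\alpha_{i_0}+\dots+\alpha_i$. Let $u_i$ be the value $u(k)$ in table $(i,\kappa)$. By Step 1, the omitted count has magnitude at most $3\theta_\kappa Z_\kappa$, where
$$Z_\kappa=\sum_{i\ge i_0}\alpha_i\,\mathbf 1[u_{i'}>\alpha_{i'}\text{ for all }i_0\le i'\le i].$$

We bound $Z_\kappa$ without conditioning on the absence of failures. Given $\mathcal F_\kappa$, the $u_i$ are independent, and $\Pr[u_i>\alpha]\le\exp(2^{-i}-\alpha)$. Therefore
$$\mathbb E[Z_\kappa\mid\mathcal F_\kappa]\le3\sum_{i\ge i_0}\alpha_i\exp(-S_i)\le3\int_0^\infty\exp(-s)\,ds=3.$$
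By Markov's inequality, $\sum_\kappa3\theta_\kappa Z_\kappa\le1800\,\theta_0$ with probability at least $0.99$. A union bound with Step 3 finishes the proof. ∎

### B. The Whole Sketch

*Proof of Theorem 1.* With probability $0.99$, every $\hat\varepsilon_\ell$ lies in $[\varepsilon_\ell,2\varepsilon_\ell]$. Condition on such an outcome of the norm estimators. This fixes the jumps, the capacities and the final target $\Theta\le4\|\varepsilon\|_q$, and it leaves the tables' randomness untouched. If $\Theta=0$, all $y_\ell$ vanish and the answer is exact.

At a level used by cascade $\Theta$, equation (4) gives $\eta\le\varepsilon_\ell(\Theta/E_\ell)^{1/2}$. The levels with $E_\ell=2^{-s}\Theta$ have $\sum\varepsilon_\ell^q\le(2^{-s}\Theta)^q$. Hence
$$\|\eta\|_q^q\le\Theta^q\sum_{s\ge0}2^{-sq/2}\le2\Theta^q,$$
and Lemma 1 applies.

The remaining levels use plain tables. At jumps, $\varepsilon_\ell\le E_\ell$, and these $E_\ell$ are distinct powers of two at most $\Theta$. At any other remaining level, the capacity (4) is below $a\rho$, so $\varepsilon_\ell\le E_{\ell-1}<\Theta\rho^{-2(\ell-1)}$. The remaining $\varepsilon_\ell$ thus sum to at most $4\Theta$. By (2) and Markov's inequality, the plain tables have total error $O(\Theta)$ with probability $0.99$.

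The total error is therefore $O(\|\varepsilon\|_q)$ with probability at least $0.96$. Finally, $y_\ell$ is the sum of the sixteen $x_j$ with $M_\ell\le2^j<M_{\ell+1}$, and $M_{\ell+1}/c_\ell=O(aA)$. So $\|\varepsilon\|_q=O(aA)\|e\|_q$, and $aA=O(q^2/(q-2))$. ∎

*Proof of Corollary 1.1.* Take $q=\max\{3,\log_2L\}$, so that $\|e\|_q=O(\max_je_j)$. Under the additional hypothesis, $\|f\|_1\le2^{j+1}u$ at the end of epoch $j$, and $\|f\|_1\le2^ju$ at its start. Thus $e_j\le3u$. ∎

*Proof of Theorem 2.* Keep the level structure with $c_\ell=\rho^\ell$ and constant $m_0$. Use only Count Sketch rows of width $c_\ell$, and add the estimates from the records.

For $p=2$, use one row per level. Its error has mean zero and variance at most $\varepsilon_\ell^2$. For $p<2$, use the median of five fully random rows. Its error is symmetric. By (1), its magnitude exceeds $t\ge\varepsilon_\ell$ with probability at most $10(\varepsilon_\ell/t)^3$, so its variance is $O(\varepsilon_\ell^2)$. The levels are independent, and Chebyshev's inequality gives error $O(\|\varepsilon\|_2)=O(\|e\|_2)$. ∎

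## VI. Proofs of the Lower Bounds

We first show that, on suitable streams, $m$ words reveal no more than $O(m)$ real linear measurements. These measurements may depend on all earlier epochs. We then construct inputs that hide a key from any such measurements.

### A. From Memory States to Linear Measurements

Put $R=n^c$, $T=4n^6$ and $\sigma=n^2R$. To *encode* $x\in\mathbb R^n$ as a stream, draw independent $Z_1,\dots,Z_T\sim N(0,\sigma^2I)$ and $G'\sim N(0,I)$. Send the blocks
$$Z_1,\ \dots,\ Z_T,\quad x+G'-\sum_tZ_t,$$
each rounded to the nearest integer vector and written as $n$ updates. The net change differs from $x+G'$ by at most $(T+1)/2$ in each coordinate.

**Lemma 2.** *Consider a deterministic, possibly time-dependent algorithm with a fixed initial state and at most $2^b$ states, where $b\le n$. Let $\pi$ list its states after each of the first $T$ blocks. There is a matrix $\Phi=\Phi(\pi)$ with $O(1+b/\log n)$ orthonormal rows that has the following property. For every $\|x\|_2\le R$, replacing $x$ by $\Phi^\top\Phi x$ in the last block changes the joint law of $\pi$ and the final state by $O(1/n)$ in total variation.*

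*Proof.* Given $\pi$, the $Z_t$ are independent. Each is a Gaussian conditioned on causing a specified transition. Put $H=2^bnT$. Except with probability $1/n$, every transition in $\pi$ has probability at least $1/H$. Fix such a $\pi$, and take $\Phi$ empty for the others.

Let $\varphi_t$ be the conditional characteristic function of $Z_t$, and let
$$\Gamma=\Big\{\zeta\in\mathbb R^n:\prod_t|\varphi_t(\zeta)|\ge\exp(-n^2)\Big\}.$$
Greedily choose $\zeta_1,\dots,\zeta_d\in\Gamma$, each at distance more than $1/(nR)$ from the span of its predecessors, until no choice remains. Clearly $d\le n$. Let the rows of $\Phi$ be an orthonormal basis of their span.

*The number of rows.* Let $X$ be the difference of two independent conditional copies of $Z_t$, for a uniformly random $t$. Its law is at most $H^2$ times that of $N(0,2\sigma^2I)$. Its characteristic function is $\psi=T^{-1}\sum_t|\varphi_t|^2$.

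On $\Gamma$, the AM–GM inequality gives $\psi\ge1-2n^2/T$. The function
$$\sqrt{2-2\psi(\zeta)}=\big\|1-\exp(\mathrm i\langle\zeta,X\rangle)\big\|_{L^2}$$
is subadditive in $\zeta$ and at most $n^{-2}$ on $\Gamma$. Hence $\psi\ge1/2$ at all $n^d$ combinations of $\zeta_1,\dots,\zeta_d$ with coefficients in $\{0,\dots,n-1\}$. By considering the last coefficient in which they differ, any two combinations are more than $1/(nR)$ apart.

Let $P(y)$ be the average of $\exp(\mathrm i\langle\zeta,y\rangle)$ over these combinations. Comparing with the Gaussian law,
$$\tfrac14\le|\mathbb EP(X)|^2\le\mathbb E|P(X)|^2\le H^2\big(n^{-d}+\exp(-n^2)\big).$$
Since $H=\exp(O(n))$, we obtain $n^d\le8H^2$. Thus $d=O(1+b/\log n)$.

*The replacement.* Let $v=x-\Phi^\top\Phi x$. Then $|\langle\zeta,v\rangle|\le1/n$ on $\Gamma$. Let $w$ be the conditional density of $G'-\sum_tZ_t$. It suffices to show that $\|w-w(\cdot-v)\|_1=O(1/n)$.

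Fix an even Schwartz function $\chi$ on $\mathbb R$ with $0\le\hat\chi\le1$ and $\hat\chi=1$ on $[-1,1]$. Define
$$w_1(y)=\int\chi(\tau)\,w(y-\tau nv)\,d\tau.$$
Then $\hat w_1(\zeta)=\hat w(\zeta)\hat\chi(n\langle\zeta,v\rangle)$, which equals $\hat w(\zeta)$ on $\Gamma$. Outside $\Gamma$, $|\hat w(\zeta)|\le\exp(-n^2-\|\zeta\|_2^2/2)$. Fourier inversion gives $\|w-w_1\|_\infty\le\exp(-n^2)$. Also,
$$\|w_1-w_1(\cdot-v)\|_1\le\|\chi-\chi(\cdot-1/n)\|_1=O(1/n).$$

Given $\pi$, the event $\|Z_t\|_\infty>n\sigma$ has probability at most $2nH\exp(-n^2/2)$. A cube of side $n^{O(1)}$ therefore holds all but $1/n$ of the mass of both $w$ and its shift. Its volume is $\exp(O(n\log n))$, so replacing $w$ by $w_1$ on the cube costs $o(1/n)$ in $L^1$. The claim follows. ∎

After the replacement, the final state can be generated from $\pi$, $\Phi x$ and fresh randomness.

### B. Self-Similar Inputs

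Let $s\le n$ be a power of two, and split $[n]$ into $s$ equal parts. A *digit* is a random vector that independently chooses one uniform key from each part and gives it a uniform coefficient in $\{1,2\}$. For $\mu>0$ and independent digits $V_0,V_1,\dots$, put
$$X=\mu\sum_{h\ge0}2^{-h}V_h .$$
Then $X\ge0$, $\|X\|_p\le4\mu s^{1/p}$, and $\mathbb EX(k)=3\mu s/n$ for every $k$. To *plant* $k$ means to condition on $V_0$ choosing $k$.

**Lemma 3.** *Let $\Phi$ have $d$ orthonormal rows, and let $Y=\Phi(X+G)$, with $G\sim N(0,I)$ independent of $X$. Let $P$ be the law of $Y$, and let $P^k$ be its law when $k$ is planted. Then, in nats,*
$$\frac1n\sum_k\mathrm{KL}(P^k\|P)\le\frac ds,\qquad\frac1n\sum_kI\big(V_0(k);Y\mid k\text{ planted}\big)\le\frac ds.$$

*Proof.* Write $X=\mu V_0+X'/2$, where $X'$ is independent of $V_0$ and has the law of $X$. With $\mathsf h$ denoting differential entropy,
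$$\begin{aligned}I(V_0;Y)&=\mathsf h(\Phi(X+G))-\mathsf h(\Phi(X'/2+G))\\&=\mathsf h(\Phi(X+G))-\mathsf h(\Phi(X'+2G))+d\ln2\ \le\ d.\end{aligned}$$
The inequality holds because adding independent Gaussian noise cannot decrease entropy.

The $s$ key–coefficient pairs of $V_0$ are independent, so their mutual informations with $Y$ sum to at most $I(V_0;Y)$. By the chain rule, the average of these $s$ informations is the sum of the two nonnegative quantities in the statement. ∎

### C. The Experiment

Take the median of a constant number of copies of the sketch in Theorem 3, reducing its failure probability to $10^{-3}$. This preserves linearity. In the last stretch of epoch $j$, the resulting sketch has $O(2^j\log n)\le n$ bits. Lemma 2 therefore gives at most $d_j=C2^j$ rows, for a constant $C\ge1$.

Each part of the proof chooses a set $S\subseteq J$ and, for $j\in S$, parameters with
$$s_j=O(\sqrt n\log n),\qquad\mu_j\le R_j/(8s_j^{1/p}).$$
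Draw independent $X_j$ with these parameters, and independent standard Gaussian vectors $G_j$. Feed the encoding of $X_j+G_j$ during the last stretch of epoch $j$, and leave all other stretches empty. Query a uniformly random key $K$. Under the *null law*, $K$ is independent of the stream. Under a *planted law*, it is planted in some of the $X_j$.

With probability $1-o(1)$, every coordinate of every $x_j-X_j$ has magnitude at most $3n^6$, every $\|X_j+G_j\|_2\le R$, and the stream meets the conditions of Theorem 3. Here we use $R_j\ge n^8$ and $|J|\le\log_2n$.

Fix the sketch's random bits and apply Lemma 2 to the epochs in turn. At a total variation cost of $o(1)$, we obtain an *ideal experiment*. In epoch $j$, it draws $\pi_j$ and $\Phi_j$ from the previous history, observes $Y_j=\Phi_j(X_j+G_j)$, and generates its next state from these data. The history consists of the random bits and all these transcripts, observations and states. We work in the ideal experiment from now on.

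Under the null law and every planted law,
$$\Pr\Big[\big|\text{answer}-\sum_jX_j(K)\big|\le\Delta'\Big]\ge0.998,\qquad\Delta'=\Delta+n^7.\tag{10}$$
Every $e_j$ is at least $n^{7.5}$, so it suffices to bound $\Delta'$ from below.

Write $\mu_*=\max_j\mu_j$. Under the null law, $\sum_jX_j(K)$ has mean $o(\mu_*)$. The answer is thus at most $\Delta'+o(\mu_*)$ with probability $0.99$.

Suppose that a planted law guarantees $\sum_jX_j(K)\ge\lambda$. Suppose also that its likelihood ratio on $K$ and the history is at least $1/2$ with null probability $0.8$. Then the answer is at most $\Delta'+o(\mu_*)$ with planted probability at least $0.39$. By (10),
$$\lambda\le2\Delta'+o(\mu_*).\tag{11}$$

Let $\Lambda_j=(dP^K/dP)(Y_j)$, computed for the matrix $\Phi_j$. The likelihood ratio for planting in a set of epochs is the product of their $\Lambda_j$. Let $\mathcal G_j$ consist of $K$ and the history just before $Y_j$. Under the null law, $K$ is independent of $\Phi_j$. Lemma 3 therefore gives
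$$\mathbb E[\Lambda_j\mid\mathcal G_j]=1,\qquad\mathbb E[\Lambda_j\ln\Lambda_j]\le d_j/s_j.\tag{12}$$

### D. Proof of Theorem 3

*Part (a).* For $p>1$, let $\omega_j=e_j^q/\|e\|_q^q$. For $p=1$, put weight $\omega_j=1$ on one largest $e_j$ and weight $0$ elsewhere. In both cases $e_j\omega_j^{1/p}=\omega_j\|e\|_q$.

Let $S=\{j:\omega_j\ge1/(2|J|)\}$, which has total weight at least $1/2$. Let $s_j$ be the least power of two at least $10^4d_j/\omega_j$, and let $\mu_j=R_j/(8s_j^{1/p})$. Then
$$\sum_{j\in S}\mu_j=\Omega(\|e\|_q),\qquad\sum_{j\in S}d_j/s_j\le10^{-4}.$$

Work under the null law and put $D_j=\sqrt{\Lambda_j}-1$. Squared Hellinger distance is at most KL divergence, so (12) gives $\sum_j\mathbb ED_j^2\le10^{-4}$. Also $\mathbb E[D_j\mid\mathcal G_j]=-\frac12\mathbb E[D_j^2\mid\mathcal G_j]$. Separating the martingale part from these conditional means gives
$$\mathbb E\Big|\sum_jD_j\Big|\le10^{-2}+10^{-4}/2.$$
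With probability above $0.8$, both $\sum_jD_j^2$ and $|\sum_jD_j|$ are at most $0.1$. Since $\ln(1+z)\ge z-z^2$ for $z\ge-1/2$, this event implies $\prod_j\Lambda_j\ge\exp(-0.4)>1/2$.

Plant $K$ in every epoch of $S$. Equation (11) with $\lambda=\sum_j\mu_j$ proves (a).

*Part (b).* For bounded $t$ the claim follows from (a), so let $t$ be large. Among the $t$ epochs with largest $e_j$, let $S$ contain the $t'=\lceil t/2\rceil$ with largest index. These have $d_j\ge2^j\ge\ln t'$. Let $s_j$ be the least power of two at least $10^3d_j/\ln t'$. Use the common magnitude
$$\mu=\min_{j\in S}R_j/(8s_j^{1/p})=\Omega(e_{(t)}\log^{1/p}t).$$

Plant $K$ in one uniformly random epoch of $S$. The likelihood ratio is the average of the $\Lambda_j$. Put $\Lambda_j'=\Lambda_j\mathbf 1[\Lambda_j\le\sqrt{t'}]$. Under the null law, (12) and $z\ln z\ge-1$ give
$$\mathbb E[\Lambda_j-\Lambda_j']\le\frac{10^{-3}\ln t'+1}{\ln\sqrt{t'}}\le0.003.$$
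By Markov's inequality, the average of $\mathbb E[\Lambda_j'\mid\mathcal G_j]$ is at least $3/4$, except with probability $0.012$.

Each $\Lambda_j'$ has conditional variance at most $\sqrt{t'}$. The average of the $\Lambda_j'$ is therefore within $1/4$ of the average of their conditional means, except with probability $16/\sqrt{t'}$. So the likelihood ratio is at least $1/2$ with null probability above $0.8$. Equation (11) with $\lambda=\mu$ proves (b).

*Part (c).* For a linear sketch, the answer depends only on the queried key, the random bits, and the group element added in each stretch. Apply Lemma 2 to the algorithm that computes this element starting from zero. Then $\pi_j$ and $\Phi_j$ do not depend on earlier inputs.

Let $S=J$, let $s_j$ be the least power of two at least $100d_j$, and let $\mu_j=R_j/(8s_j^{1/p})=\Omega(e_j)$. Plant $K$ in every epoch. Let $\beta_j\in\{1,2\}$ be its coefficient in the first digit of $X_j$.

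Given $K$, the random bits and all $\pi_j$, the pairs $(\beta_j,Y_j)$ are independent. The $\beta_j$ thus remain independent given $K$ and the entire history. Let $b_j$ be the resulting conditional probability that $\beta_j=1$. Since $K$ is independent of $\Phi_j$, Lemma 3 and Pinsker's inequality give $\mathbb E(b_j-1/2)^2\le0.005$.

By Markov's inequality, with probability at least $0.96$ the conditional variance of $\Sigma=\sum_j\mu_j\beta_j$ satisfies
$$v^2=\sum_j\mu_j^2\big(\tfrac14-(b_j-\tfrac12)^2\big)\ge\tfrac18\sum_j\mu_j^2.$$
On this event, the conditional fourth central moment of $\Sigma$ is at most $3v^4+\mu_*^2v^2\le11v^4$. The answer is fixed by the conditioning. Hence $Z=(\Sigma-\text{answer})^2$ satisfies, conditionally, $\mathbb EZ\ge v^2$ and $\mathbb EZ^2\le88(\mathbb EZ)^2$. The Paley–Zygmund inequality gives $\Pr[Z\ge v^2/4]\ge9/(16\cdot88)$.

Altogether, $|\Sigma-\text{answer}|\ge\|\mu\|_2/6$ with probability above $0.006$. The remaining digits contribute $o(\mu_*)$ to $\sum_jX_j(K)$ with probability $1-o(1)$. Comparing with (10) gives $\Delta'=\Omega(\|\mu\|_2)=\Omega(\|e\|_2)$. ∎

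Corollary 3.1 follows by combining part (a) with Theorems 1 and 2, and part (b) with Corollary 1.1. Part (c) and Theorem 2 give the first row of Table I.

## VII. Conclusions

For frequency estimation with deletions, the errors of different memory scales combine in the dual norm when $1<p\le2$. For $p=1$, the cost of $L$ equally demanding scales is $\Theta(\log L)$. For $p<2$, attaining these bounds requires what the sketch has already seen to influence where later updates go. No choice of counter layout, expansion rule or estimator lets a linear sketch attain them.

The results concern constant failure probability and errors of either sign. The lower bounds treat the sizes as imposed by the system, and they use streams with large intermediate counts. For $p=1$ and unequal $e_j$, our bounds leave a gap between $\max_te_{(t)}\log(t+1)$ and $\max_je_j\log L$. The constants in the Cascade Sketch are large, and a practical version remains to be designed.

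## References

[1] Anonymous. Geometric Sketch: The Inflatable-Shrinkable Sketch. Manuscript.

[2] G. Cormode and S. Muthukrishnan. An improved data stream summary: the Count-Min sketch and its applications. *Journal of Algorithms*, 55(1), 2005.

[3] M. Charikar, K. Chen, and M. Farach-Colton. Finding frequent items in data streams. *Theoretical Computer Science*, 312(1), 2004.

[4] X. Zhu, G. Wu, H. Zhang, S. Wang, and B. Ma. Dynamic Count-Min sketch for analytical queries over continuous data streams. In *HiPC*, 2018.

[5] N. Eslami, I. O. Bercea, R. Pagh, and N. Dayan. Sublime: Sublinear error & space for unbounded skewed streams. *Proc. ACM Manag. Data*, 4(3), 2026. arXiv:2603.14190.

[6] V. Q. Ngo, M. Hilgendorf, and M. Papatriantafilou. ReSketch: A mergeable, partitionable, and resizable sketch. arXiv:2612.44582.

[7] R. Pagh. Resizable sketches. Talk at the Simons Institute, October 2023.

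[8] R. Pagh, G. Segev, and U. Wieder. How to approximate a set without knowing its size in advance. In *FOCS*, 2013.

[9] P. B. Gibbons and Y. Matias. New sampling-based summary statistics for improving approximate query answers. In *SIGMOD*, 1998.

[10] C. Estan and G. Varghese. New directions in traffic measurement and accounting. *ACM Transactions on Computer Systems*, 21(3), 2003.

[11] N. Duffield, C. Lund, and M. Thorup. Priority sampling for estimation of arbitrary subset sums. *Journal of the ACM*, 54(6), 2007.

[12] A. Andoni, R. Krauthgamer, and K. Onak. Streaming algorithms via precision sampling. In *FOCS*, 2011.

[13] H. Jowhari, M. Sağlam, and G. Tardos. Tight bounds for $L_p$ samplers, finding duplicates in streams, and related problems. In *PODS*, 2011.

[14] P. Indyk, E. Price, and D. P. Woodruff. On the power of adaptivity in sparse recovery. In *FOCS*, 2011.

[15] K. G. Larsen, R. Pagh, and J. Tětek. CountSketches, feature hashing and the median of three. In *ICML*, 2021.

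[16] Y. Li, H. L. Nguyen, and D. P. Woodruff. Turnstile streaming algorithms might as well be linear sketches. In *STOC*, 2014.

[17] J. Kallaugher and E. Price. Separations and equivalences between turnstile streaming and linear sketching. In *STOC*, 2020.

[18] E. Gribelyuk, H. Lin, D. P. Woodruff, H. Yu, and S. Zhou. Adversarial robustness on insertion-deletion streams. arXiv:2602.20854.

[19] K. Hosseini, S. Lovett, and G. Yaroslavtsev. Optimality of linear sketching under modular updates. In *CCC*, 2019.

[20] C. Jiang, Y. Liu, and H. Yu. Turnstile streaming algorithms might (still) as well be linear sketches, for polynomial-length streams. Preprint, 2026.

[21] K. Do Ba, P. Indyk, E. Price, and D. P. Woodruff. Lower bounds for sparse recovery. In *SODA*, 2010.

[22] E. Price and D. P. Woodruff. $(1+\epsilon)$-approximate sparse recovery. In *FOCS*, 2011.

[23] D. M. Kane, J. Nelson, and D. P. Woodruff. On the exact space complexity of sketching and streaming small norms. In *SODA*, 2010.
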